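\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{$M$-Estimation of Scatter and Operator Scaling\\
at the Cost of $\Ot(\log\kappa)$ Fixed-Point Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler's estimator, the maximum likelihood estimators for multivariate $t$ and matrix normal models, operator scalings and Brascamp--Lieb constants all come from minimizing one target functional over positive definite $q\times q$ matrices. For data with $N\ge q$ columns, one step of the usual fixed-point algorithm costs $O(Nq^{\omega-1})$ operations, where $\omega$ is the exponent of matrix multiplication. We give a randomized algorithm which solves each of these problems to accuracy $\eps$ with $\Ot(Nq^{\omega-1}\log\kappa)$ exact arithmetic operations, provided that an approximate solution lies within a factor $\kappa$ of the starting matrix. The hidden factor is polylogarithmic in $N$, $1/\eps$, $\log\kappa$ and the total weight of the data. No distributional assumption or spectral gap is needed. The main step is to invert the Hessian operator, which acts on $q(q+1)/2$ unknowns, at nearly the cost of one gradient.
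\end{abstract}

\section{Introduction}

Many estimators of scatter are computed by iterating a fixed-point equation. Examples are the $M$-estimators of Tyler~\cite{Tyler} and Kent and Tyler~\cite{KT}, and the maximum likelihood estimator in the matrix normal model~\cite{Dut}. In computer science the same problems are called Forster transform and operator scaling, and a close relative is the computation of Brascamp--Lieb constants~\cite{Gur,GGOW}. A fixed-point step is cheap, but the number of steps can be arbitrarily large. A Newton--Raphson step makes much more progress, but in dimension $q$ it involves a linear system with about $q^2/2$ unknowns.

This dilemma goes back to Huber~\cite{Huber} (Section~8.11). D\"umbgen, Nordhausen and Schuhmacher~\cite{DNS} found the full Newton--Raphson method to be slower than the fixed-point algorithm, and they restricted it to a $q$-dimensional subspace. For the scaling of a nonnegative matrix by diagonal matrices the dilemma has been resolved. There the Hessian is a graph Laplacian, and the whole problem costs as much as $\Ot(\log\kappa)$ fixed-point steps, where $\kappa$ is the condition number of the scaling~\cite{CMTV,ALOW}.

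We prove the same bound for all the noncommutative problems just mentioned. Suppose that the data matrices have altogether $N\ge q$ columns, and that an approximate minimizer lies between $\kappa^{-1}\Sigma_0$ and $\kappa\Sigma_0$, where $\Sigma_0$ is the starting point. Then our randomized algorithm reaches accuracy $\eps$ with $\Ot(Nq^{\omega-1}\log\kappa)$ operations in exact arithmetic, and the dependence on $1/\eps$ is polylogarithmic. For operator scaling with $k$ matrices in $\R^{q\times q}$ this is $\Ot(kq^\omega\log\kappa)$. In comparison, a single Newton--Raphson step with dense linear algebra takes order $q^{2\omega}$ operations.

Section~\ref{sec:target} describes the estimators and their common target functional, and Section~\ref{sec:analysis} collects its analytical properties. In Section~\ref{sec:algorithms} we first solve Laplacian systems for an arbitrary group of orthogonal maps. From this we obtain fast Newton--Raphson steps (Theorem~\ref{thm:newton}) and then the main result (Theorem~\ref{thm:main}). Section~\ref{sec:comparisons} compares it with earlier work. All proofs are in Section~\ref{sec:proofs}.

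\paragraph{Some notation.}
We write $\langle A,B\rangle=\tr(A^\top B)$ and $[A,B]=AB-BA$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_\op$, and $\preceq$ is the Loewner order. Thompson's metric on positive definite matrices is
\[
 d(M,M'):=\min\{t\ge0: e^{-t}M\preceq M'\preceq e^tM\}.
\]
A quadratic form and its self-adjoint operator get the same letter. A \emph{$\gamma$-inverse} of a positive definite operator $H$ is a self-adjoint operator $P$ with $\gamma H^{-1}\preceq P\preceq H^{-1}$. Saying that $P$ is \emph{available at cost} $f$ means that setting it up, and each later application of it, takes at most $f$ operations. The symbol $\Ot$ hides a universal power of the logarithm of the parameters named in the statement. The numbers $\eps,\delta,\lambda$ always lie in $(0,1/10]$.

We count arithmetic operations, square roots, comparisons and draws of uniform random numbers. We fix $\omega\in(2,3]$ such that $q\times q$ matrices can be multiplied with $O(q^\omega)$ operations. Then inverses and Cholesky factors of positive definite matrices have the same cost.

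\section{The estimators and the target functional}
\label{sec:target}

\subsection{Vector-valued data}

For points $x_1,\ldots,x_n\in\R^q$ with probability weights $\pi_i$, an $M$-estimator of scatter minimizes
\begin{equation}\label{eq:rho}
 \sum_{i=1}^n\pi_i\,\rho(x_i^\top\Sigma^{-1}x_i)+\log\det\Sigma .
\end{equation}
The choice $\rho(s)=(\nu+q)\log(\nu+s)$ gives the multivariate $t$ estimator if $\nu>0$ and Tyler's estimator if $\nu=0$. In the latter case $\Sigma^{-1/2}$ is a Forster transform with marginals $q\pi_i$. Symmetrized estimators arise if the $x_i$ are the pairwise differences of a sample.

\subsection{Subspaces and matrix-variate $t$ distributions}

For matrices $X_i\in\R^{q\times p_i}$ of full column rank and weights $w_i>0$ with $\sum_iw_ip_i=q$, consider
\begin{equation}\label{eq:BL}
 \sum_{i=1}^n w_i\log\det(X_i^\top\Sigma^{-1}X_i)+\log\det\Sigma .
\end{equation}
Its minimizer is the analogue of Tyler's estimator for a sample of subspaces~\cite{AMR}. By Lieb's theorem~\cite{Lieb}, its infimum is $-2$ times the logarithm of the Brascamp--Lieb constant of the maps $X_i^\top$ with exponents $w_i$.

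Location-scatter problems are of this form, too. The matrix-variate $t$ density on $\R^{q\times p}$ is proportional to
\[
 \det(\Sigma)^{-p/2}\det(\Omega)^{-q/2}
 \det\bigl(I+\Omega^{-1}(X-\mu)^\top\Sigma^{-1}(X-\mu)\bigr)^{-(\nu+p+q-1)/2}.
\]
As in the case $p=1$ treated in \cite{KT}, put
\[
 Y_0=\begin{bmatrix}I_q\\0\end{bmatrix},\quad
 Y_i=\begin{bmatrix}X_i\\I_p\end{bmatrix},\quad
 \Gamma^{-1}=\begin{bmatrix}\Sigma^{-1}&-\Sigma^{-1}\mu\\
 -\mu^\top\Sigma^{-1}&\Omega+\mu^\top\Sigma^{-1}\mu\end{bmatrix}.
\]
Up to a constant, $-2/n$ times the log-likelihood equals
\[
 \frac{\nu+p+q-1}{n}\sum_{i=1}^n\log\det(Y_i^\top\Gamma^{-1}Y_i)
 +(\nu-1)\log\det(Y_0^\top\Gamma^{-1}Y_0)+(\nu+p-1)\log\det\Gamma .
\]
For given $\nu\ge1$ this is a multiple of \eqref{eq:BL} in dimension $q+p$.

\subsection{The matrix normal model}

Let $X_1,\ldots,X_k\in\R^{q\times p}$ be centered Gaussian observations with row covariance $\Sigma$ and column covariance $\Omega$. After transposing we may assume that $p\le q$. Maximizing the likelihood over $\Omega$ leaves us with minimizing
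\[
 \frac qp\log\det\Bigl(\sum_{j=1}^kX_j^\top\Sigma^{-1}X_j\Bigr)+\log\det\Sigma .
\]
This is the operator scaling problem. For $p=q$ the infimum is the logarithm of Gurvits' capacity~\cite{Gur}.

\subsection{The general settings}

For $1\le i\le n$ and $1\le j\le k$ let $X_{ij}\in\R^{q\times p_i}$ with $p_i\le q$, and define
\[
 T_i(A):=\sum_{j}X_{ij}^\top AX_{ij},\qquad T_i^*(B):=\sum_jX_{ij}BX_{ij}^\top .
\]
Let $w_i>0$, and let $C_i\succeq0$ be such that $C_i+T_i(I)$ is positive definite. The target functional is
\[
 L(\Sigma):=\sum_{i=1}^nw_i\log\det\bigl(C_i+T_i(\Sigma^{-1})\bigr)+\log\det\Sigma .
\]
Throughout the paper we work in one of two settings.

\smallskip\noindent\textbf{Setting A.} \ $k=1$, and $n$ is arbitrary.

\smallskip\noindent\textbf{Setting B.} \ $n=1$, and $k$ is arbitrary.

\smallskip\noindent
Setting~A contains Tyler's estimator, the $t$ estimators and \eqref{eq:BL}. Setting~B contains the matrix normal model. The size and the total weight of the data are
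\[
 N:=q+k\sum_ip_i\qquad\text{and}\qquad\Theta:=q+\sum_iw_ip_i .
\]
Block multiplication evaluates all $T_i(A)$, or a sum $\sum_iw_iT_i^*(B_i)$, with $O(Nq^{\omega-1})$ operations.

\section{Analytical properties of $L$}
\label{sec:analysis}

We enlarge the parameter $\Sigma^{-1}$ to a block-diagonal matrix $M=\diag(M_0,\ldots,M_n)$ with blocks of sizes $q,p_1,\ldots,p_n$. Put $C:=\diag(0,C_1,\ldots,C_n)$ and
\begin{align*}
 \tau(M)&:=\tr M_0+\sum_iw_i\tr M_i,\\
 \cS M&:=\diag\Bigl(\sum_iw_iT_i^*(M_i),\,T_1(M_0),\ldots,T_n(M_0)\Bigr).
\end{align*}
Then $\tau(I)=\Theta$. The map $\cS$ preserves the Loewner order and satisfies $\tau(M'\cS M)=\tau(M\cS M')$. For positive definite $M$ let
\[
 F_C(M):=\tfrac12\tau(M\cS M)+\tau(CM)-\tau(\log M).
\]
If $M_0=\Sigma^{-1}$ is fixed, the other blocks are optimal at $M_i=(C_i+T_i(\Sigma^{-1}))^{-1}$. Calling this matrix $M_\Sigma$, we have
\begin{equation}\label{eq:profile}
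 \min_{M:\,M_0=\Sigma^{-1}}F_C(M)=F_C(M_\Sigma)=L(\Sigma)+\Theta-q .
\end{equation}

To \emph{standardize at} $M=BB^\top$, with block-diagonal $B$, means to replace $X_{ij}$ by $B_0^\top X_{ij}B_i$, the constant term $C$ by $B^\top CB$, and each parameter $M'$ by $B^{-1}M'B^{-\top}$. This turns $M$ into $I$ and costs $O(Nq^{\omega-1})$ operations. It preserves $\preceq$ and $d$, and it changes $F_C$ and $L$ by the same additive constant.

For a symmetric matrix $\Phi$ and symmetric $A\in\R^{q\times q}$ define
\[
 \Psi:=\sum_iw_iT_i^*(I),\qquad
 H_\Phi(A):=\langle A^2,\Phi\rangle-\sum_iw_i\|T_i(A)\|^2 .
\]

\begin{Lemma}\label{lem:expansion}
If the data are standardized at $M_\Sigma$, then $T_i(I)\preceq I$ and
\[
 L(\exp A)-L(I)=\langle A,I-\Psi\rangle+\tfrac12H_\Psi(A)+O(\|A\|^3).
\]
For arbitrary data,
\begin{equation}\label{eq:variational}
 H_\Phi(A)=\langle A^2,\Phi-\Psi\rangle+\sum_iw_i\min_{B_i=B_i^\top}
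 \Bigl(\sum_j\|AX_{ij}-X_{ij}B_i\|^2+\langle B_i^2,I-T_i(I)\rangle\Bigr),
\end{equation}
and the minima are attained at $B_i=T_i(A)$.
\end{Lemma}

For vector-valued data the expansion is the one used in \cite{DNS}. Formula~\eqref{eq:variational} shows that the Hessian resembles a graph Laplacian, with $AX-XB$ in place of a difference along an edge.

The next lemma describes the minimizer of $F_\Lambda$ for a positive definite constant term $\Lambda$. It rests on a theorem of Helton et al.~\cite{HRS}. Note that its bounds do not involve the dimensions.

\begin{Lemma}\label{lem:dyson}
Let $\Lambda,\Lambda'$ be block-diagonal and positive definite.

\noindent(a) There is exactly one positive definite block-diagonal solution $M=\bM(\Lambda)$ of $M^{-1}=\Lambda+\cS M$, and it minimizes $F_\Lambda$.

\noindent(b) $d(\bM(\Lambda),\bM(\Lambda'))\le d(\Lambda,\Lambda')$.

\noindent(c) Suppose that $\bM(\Lambda)=I$, and let $E$ be block-diagonal with $0\preceq E\preceq\frac23\Lambda$. Then for $|t|<3/2$,
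\[
 \bM(\Lambda-tE)=I+\sum_{j\ge1}t^jA_j\qquad\text{with}\quad\|A_j\|_\op\le2(2/3)^j .
\]
With $N_1:=\cS A_1-E$ and $N_j:=\cS A_j$ for $j\ge2$, the coefficients satisfy
\begin{equation}\label{eq:recursion}
 A_1+\cS A_1=E,\qquad A_j+\cS A_j=-\sum_{0<i<j}N_iA_{j-i}\quad(j\ge2).
\end{equation}
\end{Lemma}

\section{Algorithms}
\label{sec:algorithms}

\subsection{The fixed-point algorithm}

A fixed-point step standardizes at $M_\Sigma$ and replaces the current candidate $I$ with $\Psi$. It costs $O(Nq^{\omega-1})$ operations. A good starting point does not make this algorithm fast. For instance, take four unit vectors in $\R^2$ at angles $\pm\theta$ and $\pi/2\pm\theta$. Tyler's estimator is $I$, and the derivative of the fixed-point map at $I$ has the eigenvector $\diag(1,-1)$ with eigenvalue $\cos^2(2\theta)$. So halving a small error can take order $\theta^{-2}$ steps. The bound in Theorem~\ref{thm:main} will not depend on $\theta$.

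\subsection{Laplacians of orthogonal maps}

Let $\mathbb{G}$ be a group of orthogonal maps of a Euclidean space of dimension $D$. An \emph{elementary step} is the composition of two group elements, an inversion, the application of a group element to a vector, or a linear combination of two vectors. A list $g_1,\ldots,g_s\in\mathbb{G}$ has the Laplacian
\[
 \frac1{2s}\sum_{r=1}^s(g_r-I)^\top(g_r-I)=I-\frac1{2s}\sum_{r=1}^s(g_r+g_r^{-1}).
\]
We shall use the maps $A\mapsto UAU'^{*}$ with unitary $U,U'$. An arbitrarily long product of these is still described by two unitary matrices. The algorithm below exploits this by replacing the given list with lists of longer and longer random words.

\paragraph{Algorithm W.}
Let $\ell:=\lceil c\log(Ds/(\lambda\delta))\rceil$ with a large universal constant $c$, and let
\[
 m:=16\ell^2,\quad \eta:=\frac1{4\ell},\quad a:=2\sqrt s+10\ell^2,\quad
 b:=4a\sqrt\ell,\quad K:=\lceil16b^2\ell/\eta^2\rceil .
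\]
List $0$ is $g_1,\ldots,g_s$. Let $\mu_j$ be the uniform distribution on the entries of list $j$ and their inverses. For $0\le j<\ell$, list $j+1$ consists of $K$ independent products, each of $m$ independent factors with distribution $\mu_j$. Let $\Delta_j$ be the Laplacian of list $j$, and let $Q_j:=I-\Delta_j$. With the polynomials
\[
 v(x):=\sum_{t=0}^{m-1}x^t,\qquad u(x):=\frac{1-v(x)/m}{1-x},
\]
define $P_\ell:=I$ and $P_j:=u(Q_j)+m^{-1}v(Q_j)P_{j+1}v(Q_j)$.

\begin{Theorem}\label{thm:group}
Suppose that $\lambda I\preceq\Delta_0\preceq I$. With probability at least $1-\delta$, the operator $\frac35P_0$ is a $\frac19$-inverse of $\Delta_0$. Building the lists, and each application of $P_0$, takes $O(s\ell^7+\ell^{11})$ elementary steps.
\end{Theorem}

The recursion is a variant of the repeated squaring of Peng and Spielman~\cite{PS}; see also \cite{RV}. What has to be proved is that the lists may stay short. A general list cannot be thinned out to a length logarithmic in $D$, as the $D$ coordinate reflections show. But we shall see that long random words never need many more entries than the original list.

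\subsection{Full Newton--Raphson steps}

\begin{Theorem}\label{thm:newton}
In Setting~A or B, suppose that $T_i(I)\preceq I$ for all $i$ and $\Psi+\lambda I\preceq\Phi\preceq\lambda^{-1}I$. With probability at least $1-\delta$, a $(1-\eps)$-inverse of $H_\Phi$ is available at cost $\Ot(Nq^{\omega-1})$. The hidden factor is polylogarithmic in $N/(\lambda\eps\delta)$.
\end{Theorem}

In Setting~A the Hessian consists of $n$ commutator terms of low rank. One group element per term would lead to the cost $nq^\omega$, which for vector-valued data is too large by a factor $q$. The proof therefore splits the terms according to the spectrum of $\sum_iX_iX_i^\top$, merges the pieces at random, and packs them into $\Ot(N/q)$ group elements. This works for arbitrary weights.

Theorem~\ref{thm:newton} applies to the Newton--Raphson step for all the functions $\rho$ in \cite{DNS}.

\begin{Corollary}\label{cor:rho}
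Consider \eqref{eq:rho} with $n\ge q$ and a twice continuously differentiable $\rho$ such that $\rho'>0\ge\rho''$. Let $s\rho'(s)$ be nondecreasing and at most $1/\lambda$. Let $H$ be the Hessian with respect to $A$ of \eqref{eq:rho} at $B\exp(A)B^\top$, taken at $A=0$, for a nonsingular $B$. In Tyler's case restrict it to $\tr A=0$. If $H\succeq\lambda I$, then with probability at least $1-\delta$ a $(1-\eps)$-inverse of $H$ is available at cost $\Ot(nq^{\omega-1})$. The hidden factor is polylogarithmic in $n/(\lambda\eps\delta)$.
\end{Corollary}

\subsection{The complete procedure}

It remains to get along with few linear systems. Lemma~\ref{lem:dyson}(c) allows us to halve a constant term $\Lambda$ in one stage, whatever the dimension. The coefficient $A_1$ is a Newton--Raphson step, and the higher coefficients solve systems with the same Hessian. Indeed, the equation $A+\cS A=R$ is equivalent to
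\begin{equation}\label{eq:schur}
 H_IA_0=R_0-\sum_iw_iT_i^*(R_i),\qquad A_i=R_i-T_i(A_0)\quad(i\ge1),
\end{equation}
where in this display the subscripts of $A$ and $R$ denote blocks.

\paragraph{Algorithm C.}
The input is a block-diagonal $\Lambda$ and numbers $\lambda,\eps$. Let $r$ and $J$ be the smallest integers with $4^{-r}\le\eps\lambda^3$ and $90(2/3)^J\le\eps\lambda^3$. Start with $M=(2^r\Lambda)^{-1}$, and repeat the following while $r>0$.
\begin{enumerate}\itemsep0pt
\item Standardize at $M$, treating $\Lambda$ as the constant term. Put $E:=I-\cS I-2^{r-1}\Lambda$.
\item Compute $A_1,\ldots,A_J$ from \eqref{eq:recursion} with symmetrized right hand sides. Solve each system by \eqref{eq:schur} and Theorem~\ref{thm:newton}, with an error of spectral norm at most $\xi:=(2/3)^J(1+12\lambda^{-3})^{-J}$.
\item Replace $M=I$ with $I+A_1+\dots+A_J$, undo the standardization, and decrease $r$ by one.
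\end{enumerate}

\begin{Lemma}\label{lem:continuation}
Suppose that $\Lambda\succeq\lambda I$ and $\cS I\preceq\lambda^{-1}I$. With probability at least $1-\delta$, Algorithm~C returns a positive definite $M$ with
\[
 (1-\eps)\Lambda\preceq M^{-1}-\cS M\preceq(1+\eps)\Lambda
\]
after $\Ot(Nq^{\omega-1})$ operations. The hidden factor is polylogarithmic in $N/(\lambda\eps\delta)$.
\end{Lemma}

A single call with a tiny $\lambda$ would give a high power of $\log\kappa$. To get the first power, we use Algorithm~C for proximal steps with respect to Stein's loss.

\paragraph{Algorithm FN.}
The input is a positive definite $\Sigma_0$ and numbers $\kappa\ge3$ and $\eps$. Put
\[
 \beta:=\frac{\eps}{2\kappa\Theta},\quad R:=1+\Bigl\lceil\log\frac{2\Theta}\beta\Bigr\rceil,\quad
 \alpha:=\frac{\eps}{40\Theta R},\quad t_*:=\Bigl\lceil R\log\frac{8\Theta R}{\eps}\Bigr\rceil .
\]
Standardize at $M=M_{\Sigma_0}$, and let $C':=C+\beta I$ be the new constant term. Then repeat the following $t_*$ times. Standardize at $M$, and replace $M$ with the output of Algorithm~C for the map $(1-\alpha)\cS$, the matrix $\Lambda=(1-\alpha)C'+\alpha I$, the bound $\lambda=\alpha$ and the accuracy $\alpha/(6\Theta t_*)$. Finally undo all standardizations and return $\widehat\Sigma:=M_0^{-1}$.

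\begin{Theorem}\label{thm:main}
In Setting~A or B, with probability at least $1-\delta$, Algorithm~FN takes
\[
 \Ot\bigl(Nq^{\omega-1}\log\kappa\bigr)
\]
operations and returns a matrix $\widehat\Sigma$ such that
\[
 L(\widehat\Sigma)\le L(\Sigma)+\eps\qquad\text{whenever}\quad
 \kappa^{-1}\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0 .
\]
The hidden factor is polylogarithmic in $N\Theta\log(\kappa)/(\eps\delta)$.
\end{Theorem}

The theorem does not assume that $L$ has a minimizer. It also yields the customary stopping criterion, a small gradient.

\begin{Corollary}\label{cor:gradient}
Suppose that $L(\Sigma)\le\inf L+\eps$ for some $\Sigma$ with $\kappa^{-1}\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$. Then, on the event in Theorem~\ref{thm:main}, $L(\widehat\Sigma)\le\inf L+2\eps$, and the data standardized at $M_{\widehat\Sigma}$ satisfy $\|I-\Psi\|\le\sqrt{8\eps}$.
\end{Corollary}

Under this condition we therefore obtain capacities and Brascamp--Lieb constants up to a factor $e^{2\eps}$, together with approximate scalings.

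\section{Comparisons}
\label{sec:comparisons}

\paragraph{Operator scaling and Brascamp--Lieb constants.}
For general data, the bounds for the alternating algorithm in \cite{Gur,GGOW} are polynomial in $1/\eps$. Fast linear convergence of first-order methods is known under a spectral gap condition~\cite{KLR}, and for sufficiently large samples from a matrix normal distribution~\cite{FORW}. The second-order methods in \cite{AGLOW,BFGOWW,HNW} need no gap, and they are polynomial in the dimensions, $\log\kappa$ and $\log(1/\eps)$. They treat the Hessian as a general matrix of order $q^2$, which has order $q^4$ entries. Theorem~\ref{thm:main} gives $\Ot(kq^\omega\log\kappa)$ for the whole computation with $k$ square matrices. To our knowledge, no bound within polylogarithmic factors of $\log\kappa$ fixed-point steps has been published for either problem.

\paragraph{Vector-valued data.}
For elliptical samples the fixed-point algorithm is known to converge quickly~\cite{FM,LR}. For arbitrary data the closest result is due to Jambulapati et al.~\cite{JLT}. They assume that Tyler's estimator is $\sum_ie^{t_i}x_ix_i^\top$ with $|t_i|\le\log\kappa$, and they need
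\[
 O\Bigl(nq^{\omega-1}\log\kappa\cdot\bigl(n\log(\kappa)/(\delta\eps\min_iw_i)\bigr)^{o(1)}\Bigr)
\]
operations. Their variant with polylogarithmic dependence on $1/\eps$ is slower by a factor of about $n/q$. Their assumption implies ours with $\Sigma_0=\sum_ix_ix_i^\top$. So Theorem~\ref{thm:main} makes the last factor polylogarithmic and removes the dependence on the smallest weight. Their method uses that the Hessian in the variables $t_i$ is a graph Laplacian, which is special to $p_i=1$.

\paragraph{Related techniques.}
Nearly linear time solvers for graph Laplacians go back to Spielman and Teng~\cite{ST}. The extension to connection Laplacians in \cite{KLPSS} treats the blocks as explicit matrices, whereas our group elements act on a space of dimension of order $q^2$ and are never written out. Spectral sparsification of Cayley graphs is studied in \cite{BKLM}. Controlling the displacement of a random walk by a martingale is a familiar device, see \cite{NPSS}. The equation $M^{-1}=\Lambda+\cS M$ comes from free probability, and Hoffmann et al.~\cite{HMS} iterate it to compute noncommutative ranks. Path following for a similar scalar scaling problem appears in \cite{LST}.

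\paragraph{Limitations.}
The powers of the logarithms are large. We have not run experiments, and we do not claim that Algorithm~FN beats the partial Newton--Raphson method of \cite{DNS} on data of everyday size. Rounding errors are not analyzed. In the worst case $\log\kappa$ grows with the dimension and with the bit length of the data, so the bound is not strongly polynomial in the sense of \cite{DR}. The case where both $n>1$ and $k>1$ is not covered.

\section{Proofs}
\label{sec:proofs}

We use three elementary rules. Let $P$ be a $\gamma$-inverse of $H$.
\begin{itemize}\itemsep0pt
\item[(R1)] If $c_1H'\preceq H\preceq c_2H'$, then $c_1P$ is a $(\gamma c_1/c_2)$-inverse of $H'$.
\item[(R2)] The compression of $P$ to a subspace is a $\gamma$-inverse of the Schur complement $x\mapsto\min\{H(y):y\text{ projects to }x\}$. For an invariant subspace this form is the restriction of $H$.
\item[(R3)] $\sum_{j<t}(I-PH)^jP$ is a $(1-(1-\gamma)^t)$-inverse of $H$.
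\end{itemize}

We also use three published results. First, for symmetric $D\in\R^{q\times q}$ with $\|D\|_\op\le1$ one can compute an orthogonal $U$ and a diagonal $D_o$ such that $\|D-UD_oU^\top\|_\op\le\xi$, with $q^\omega\,\mathrm{polylog}(q/\xi)$ operations; see \cite{Sob} and \cite{BGKS}. (A nearly orthogonal $U$ is corrected with the Cholesky factor of $U^\top U$.) After rescaling and shifting, we may thus replace a symmetric $D$ by a matrix $D'$ with $D\prec D'\preceq D+\xi I$ whose spectral decomposition is known exactly.

The second is the matrix Freedman inequality \cite[Corollary~1.3]{Tropp}. Let $Y_t$ be martingale differences in $\R^{D\times D}$ with $\|Y_t\|_\op\le B$. Suppose that $\sum_t\Ex_{t-1}Y_tY_t^\top$ and $\sum_t\Ex_{t-1}Y_t^\top Y_t$ always have spectral norm at most $\sigma^2$. Then with probability at least $1-2De^{-\ell}$,
\begin{equation}\label{eq:freedman}
 \Bigl\|\sum_tY_t\Bigr\|_\op\le\sigma\sqrt{2\ell}+\tfrac23B\ell .
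\end{equation}

The third is \cite[Theorem~2.1 and Proposition~3.2]{HRS}, applied to complex block-diagonal matrices. Write $\re M=(M+M^*)/2$. If $\re\Lambda\succ0$, then $M^{-1}=\Lambda+\cS M$ has exactly one solution with $\re M\succ0$. It is the limit of the iteration $M\mapsto(\Lambda+\cS M)^{-1}$ started at $I$, and the iterates have spectral norm at most $\|(\re\Lambda)^{-1}\|_\op$. (The strict positivity assumed there is obtained by moving a small multiple of $I$ from $\Lambda$ into the map.)

\begin{proof}[\bf Proof of Lemma~\ref{lem:expansion}]
After standardization $C_i+T_i(I)=I$. Hence the difference equals $\sum_iw_i\log\det(I+T_i(e^{-A}-I))+\tr A$, and we insert $\log\det(I+Z)=\tr Z-\|Z\|^2/2+O(\|Z\|^3)$. The expression minimized in \eqref{eq:variational} equals $\langle A^2,T_i^*(I)\rangle-2\langle T_i(A),B_i\rangle+\|B_i\|^2$, which gives the second claim.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dyson}]
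(a) Since $F_\Lambda(M)\ge\tau(\Lambda M)-\tau(\log M)$, a minimizer exists. It solves the equation, and the solution is unique by \cite{HRS}.

(b) Let $M,M'$ be the two solutions, $r=\exp d(\Lambda,\Lambda')$ and $t=\exp d(M,M')$. If $t>r$, then $M'^{-1}\preceq r\Lambda+t\cS M\prec tM^{-1}$, and likewise $M^{-1}\prec tM'^{-1}$. This contradicts the definition of $t$.

(c) For complex $t$ with $|t|<3/2$ we have $\re(\Lambda-tE)\succeq(1-2|t|/3)\Lambda$. The iterates from \cite{HRS} are holomorphic in $t$ and locally uniformly bounded. By Vitali's theorem their limit $M(t)$ is holomorphic. It has $\re M(t)\succ0$, and it is real symmetric for real $t$, so the $A_j$ are real symmetric. For a real unit vector $x$, $j\ge1$ and $r<3/2$, Carath\'eodory's argument gives
\[
 r^j|x^\top A_jx|=\Bigl|\frac1\pi\int_0^{2\pi}x^\top\re M(re^{\mathrm i\theta})x\;e^{-\mathrm ij\theta}\,d\theta\Bigr|
 \le2\,x^\top M(0)x=2 .
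\]
Finally, $M(t)^{-1}=\Lambda-tE+\cS M(t)=I+\sum_jt^jN_j$. Comparing coefficients in $M(t)^{-1}M(t)=I$ yields \eqref{eq:recursion}.
\end{proof}

The following consequence of \eqref{eq:freedman} will be needed twice.

\begin{Lemma}\label{lem:sampling}
Let $S,S_1,\ldots,S_K$ be independent, identically distributed, positive semidefinite operators in dimension $D$, and let $\eta\in(0,1]$. Suppose that $\|\Ex S\|_\op\le1$, that $\|S\|_\op\le B'$ always, and that $\|S\|_\op>B$ has probability at most $\gamma\le\eta/(2B')$. If $K\ge16B\ell/\eta^2$, then $\|K^{-1}\sum_tS_t-\Ex S\|_\op\le\eta$ with probability at least $1-K\gamma-2De^{-\ell}$.
\end{Lemma}

\begin{proof}[\bf Proof]
Replace $S_t$ by $0$ if its norm exceeds $B$. This changes the sample with probability at most $K\gamma$, and it changes the mean by at most $\eta/2$. For the truncated variables, \eqref{eq:freedman} bounds the deviation by $\sqrt{2B\ell/K}+2B\ell/(3K)\le\eta/2$.
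\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:group}]
All norms in this proof are spectral norms. Define
\[
 \Delta_j':=I-Q_j^m,\qquad Z_j(g):=m^{-j/2}(g-I)\Delta_0^{-1/2},\qquad
 a_j:=\bigl\|\Ex_{g\sim\mu_j}Z_j(g)Z_j(g)^\top\bigr\|^{1/2}.
\]
We show by induction on $j\le\ell$ that, outside an event of small probability,
\begin{gather}
 (1-\eta)\Delta_i'\preceq\Delta_{i+1}\preceq(1+\eta)\Delta_i'\quad\text{for }i<j,\label{eq:ind1}\\
 \|Z_j(g)\|\le b\ \text{ on the support of }\mu_j,\qquad
 a_j\le(1+\eta)^{j/2}(\sqrt{2s}+8\ell j).\label{eq:ind2}
\end{gather}
Both $(1+\eta)^\ell$ and $(1-\eta)^{-\ell}$ are at most $4/3$, so \eqref{eq:ind2} implies $a_j\le a$. For $j=0$ the claim holds, because $(g-I)^\top(g-I)\preceq2s\Delta_0$ for $g=g_r^{\pm1}$.

Suppose that it holds for some $j<\ell$, and condition on lists $0,\ldots,j$. Since $m$ is even, \eqref{eq:ind1} shows successively that $\Delta_0,\ldots,\Delta_j$ have their spectra in $(0,3/2]$. On this interval $mx/(1+mx)\le1-(1-x)^m\le mx$. Hence $\Delta_i'\preceq m\Delta_i$ and $(\Delta_i')^{-1}\preceq m^{-1}\Delta_i^{-1}+I$. Together with \eqref{eq:ind1} this gives
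\begin{equation}\label{eq:compare}
 \Delta_j\preceq\tfrac43m^j\Delta_0,\qquad
 (\Delta_j')^{-1}\preceq(1-\eta)^{-j}\bigl(m^{-j-1}\Delta_0^{-1}+2I\bigr).
\end{equation}
In particular, under $\mu_j$,
\[
 \Ex Z_j^\top Z_j=2m^{-j}\Delta_0^{-1/2}\Delta_j\Delta_0^{-1/2}\preceq4I,
\]
so $\bar Z:=\Ex Z_j$ has norm at most $2$.

\emph{One random word.} Let $f_1,\ldots,f_m$ be independent with distribution $\mu_j$. Put $h_t=f_1\cdots f_t$, $h_0=I$ and $h=h_m$. From $h-I=\sum_th_{t-1}(f_t-I)$ we get
\[
 Z_{j+1}(h)=\sum_{t=1}^mY_t+m^{-1/2}\sum_{t=1}^mh_{t-1}\bar Z,\qquad
 Y_t:=m^{-1/2}h_{t-1}\bigl(Z_j(f_t)-\bar Z\bigr).
\]
The second sum contributes at most $2\sqrt m=8\ell$ to the norm. The $Y_t$ are martingale differences with $\|Y_t\|\le b/(2\ell)$. Since $h_{t-1}$ is orthogonal,
\[
 \Ex_{t-1}Y_tY_t^\top\preceq m^{-1}a_j^2I,\qquad\Ex_{t-1}Y_t^\top Y_t\preceq4m^{-1}I .
\]
By \eqref{eq:freedman}, with probability at least $1-2De^{-\ell}$,
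\begin{equation}\label{eq:word}
 \|Z_{j+1}(h)\|\le a\sqrt{2\ell}+b/3+8\ell\le b ,
\end{equation}
and this norm never exceeds $\sqrt m\,b$. Moreover, $Z\mapsto\|\Ex ZZ^\top\|^{1/2}$ is a seminorm, and the $Y_t$ are uncorrelated. Thus
\[
 \bigl\|\Ex Z_{j+1}(h)Z_{j+1}(h)^\top\bigr\|^{1/2}\le a_j+8\ell .
\]
The same statements hold for $h^{-1}$, which has the same distribution as $h$.

\emph{The new list.} We apply Lemma~\ref{lem:sampling} with $B=b^2$, $B'=mb^2$ and $\gamma=4De^{-\ell}$ to
\begin{align*}
 S&:=\tfrac12(\Delta_j')^{-1/2}(h-I)^\top(h-I)(\Delta_j')^{-1/2},\\
 S'&:=\frac{Z_{j+1}(h)Z_{j+1}(h)^\top+Z_{j+1}(h^{-1})Z_{j+1}(h^{-1})^\top}{2(a_j+8\ell)^2}.
\end{align*}
The norm conditions for $S'$ have just been checked. For $S$, note that $\Ex h=Q_j^m$, so $\Ex S=I$, and that $\|S\|\le\frac23(\|Z_{j+1}(h)\|^2+8)$ by \eqref{eq:compare}. The lemma gives \eqref{eq:ind1} for $i=j$ and $a_{j+1}^2\le(1+\eta)(a_j+8\ell)^2$. A union bound gives \eqref{eq:word} for all $K$ words and their inverses. This completes the induction. The numbers $K,m,b,1/\eta$ are polynomial in $s$ and $\ell$. So for large $c$ we have $\gamma\le\eta/(2B')$, and the total failure probability $O(\ell KDe^{-\ell})$ is at most $\delta$.

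\emph{The recursion.} By \eqref{eq:ind1}, \eqref{eq:compare} and $m^\ell\lambda\ge1$ we have $\frac14\Delta_\ell^{-1}\preceq P_\ell\preceq\frac54\Delta_\ell^{-1}$. On $(-1,1)$, $u\ge0$ and $(1-x)^{-1}=u(x)+v(x)^2/(m(1-x^m))$. Therefore
\[
 \Delta_j^{-1}=u(Q_j)+m^{-1}v(Q_j)(\Delta_j')^{-1}v(Q_j),\qquad u(Q_j)\succeq0 .
\]
By \eqref{eq:ind1}, passing from $j+1$ to $j$ multiplies the lower constant by $(1+\eta)^{-1}$ and the upper one by $(1-\eta)^{-1}$. Hence $\frac3{16}\Delta_0^{-1}\preceq P_0\preceq\frac53\Delta_0^{-1}$. Each level needs $O(Km)$ elementary steps and one call of the next level, and $K=O(s\ell^4+\ell^8)$.
\end{proof}

Next we treat forms like \eqref{eq:variational} with few auxiliary matrices.

\begin{Lemma}\label{lem:few}
For $1\le c\le m$ let $Y_{c1},Y_{c2},\ldots\in\R^{q\times q_c}$ with $q_c\le q$. Suppose that all these matrices together have at most $N'$ columns, $N'\ge q$, and that $\|Y_{cj}\|_\op\le1/\lambda$. Let $\lambda I\preceq V_c\preceq\lambda^{-1}I$ for $0\le c\le m$. For symmetric $A$ define
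\[
 \mathcal E(A):=\langle A^2,V_0\rangle+\sum_{c=1}^m\min_{B_c=B_c^\top}
 \Bigl(\sum_j\|AY_{cj}-Y_{cj}B_c\|^2+\langle B_c^2,V_c\rangle\Bigr).
\]
With probability at least $1-\delta$, a $\gamma$-inverse of $\mathcal E$ with a universal $\gamma>0$ is available at cost $\Ot((m+1)^{\omega+1}N'q^{\omega-1})$. The hidden factor is polylogarithmic in $(m+1)N'/(\lambda\delta)$.
\end{Lemma}

\begin{proof}[\bf Proof]
\emph{Packing.} Let $r_c=\lfloor q/q_c\rfloor$. Write the matrices $Y_{cj}$ side by side in groups of $r_c$, filling the last group with zeros. This gives at most $m+2N'/q$ wide matrices $\hat Y$. Let $\mathbb U$ be the space of symmetric matrices
\[
 \diag(A,\,I_{r_1}\otimes B_1,\ldots,I_{r_m}\otimes B_m),
\]
whose order $q'$ is at most $(m+1)q$. For each $\hat Y$ let $K$ be the symmetric matrix of order $q'$ with $\hat Y$ in block $(0,c)$, $\hat Y^\top$ in block $(c,0)$, and zeros elsewhere. Put $V=\diag(V_0,I_{r_1}\otimes V_1/r_1,\ldots)$ and compute a symmetric $V'$ with $V\preceq V'^2\preceq2V$. On $\mathbb U$, the form
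\[
 \mathcal F_0(Z):=\sum_K\|[K,Z]\|^2+\|V'Z\|^2+\|ZV'\|^2
\]
lies between $2$ and $4$ times the function of $(A,B_1,\ldots,B_m)$ whose minimum is $\mathcal E(A)$.

\emph{Enforcing the structure.} Number the diagonal blocks of $\mathbb U$ consecutively, counting each copy of $B_c$ separately. Let $J_0$ be the diagonal matrix of these block numbers. Let $J_1,J_2$ be the symmetric permutation matrices which, for each $c$, swap the copies $(1,2),(3,4),\ldots$ and $(2,3),(4,5),\ldots$ of $B_c$, respectively. Then $\mathcal P(Z):=\sum_{t=0}^2\|[J_t,Z]\|^2$ vanishes on $\mathbb U$. Its first term bounds the off-diagonal blocks of $Z$, and the other two bound the differences of neighboring copies. So for symmetric $Z$ with orthogonal projection $Z_o$ onto $\mathbb U$ we have $\|Z-Z_o\|^2\le q'^2\mathcal P(Z)$.

Let $\beta$ be an upper bound for the norm of $\mathcal F_0$, polynomial in $(m+1)N'/\lambda$, and put $\mathcal F:=\mathcal F_0+\beta q'^2\mathcal P$. Then $\mathcal F_0(Z_o)\le2\mathcal F(Z)$, and $Z$ and $Z_o$ have the same upper left block. Hence the minimum of $\mathcal F$ over all symmetric $Z$ with upper left block $A$ lies between $\mathcal E(A)$ and $4\mathcal E(A)$.

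\emph{Passing to a group.} We have $\mathcal F(Z)=\sum_{r=1}^s\|K_rZ-ZK_r'\|^2$ with real symmetric $K_r,K_r'$ and $s\le5+m+2N'/q$. Regard this as a form on the real Euclidean space $\mathbb C^{q'\times q'}$. Its condition number is polynomial in $(m+1)N'/\lambda$, and its operator leaves the real symmetric matrices invariant. By (R1) and (R2) it suffices to invert $\mathcal F$ up to a constant factor. Rescale so that all $K_r,K_r'$ have spectral norm at most $1/3$. The Cayley transforms $U_r=(I+\mathrm iK_r)(I-\mathrm iK_r)^{-1}$, and $U_r'$ defined likewise, are unitary, and
\[
 U_rZ-ZU_r'=2\mathrm i\,(I-\mathrm iK_r)^{-1}(K_rZ-ZK_r')(I-\mathrm iK_r')^{-1}.
\]
So the Laplacian $\Delta_0$ of the maps $Z\mapsto U_rZU_r'^{*}$ satisfies $0.81(2/s)\mathcal F\preceq\Delta_0\preceq(2/s)\mathcal F\preceq I$. Now apply Theorem~\ref{thm:group}, in which an elementary step costs $O(q'^\omega)$ operations.
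\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:newton}]
By (R1) and (R3) it suffices to approximate $H_\Phi$, within polylogarithmic factors, by a form $\mathcal E$ as in Lemma~\ref{lem:few} with $m=\Ot(1)$, $N'=\Ot(N)$ and norm bounds polynomial in $N/(\lambda\delta)$.

By \eqref{eq:variational}, $H_\Phi(A)\ge\lambda\|A\|^2$. Moreover, $\|T_i(A)\|^2\le q\|A\|^2$ and $\|T_i(A)\|\le\|A\|\tr T_i^*(I)\le q\|A\|/(\lambda w_i)$. So if we delete all indices $i$ with $w_i\notin[\lambda/(nq),\,nq^2/\lambda^3]$ and keep $\Phi$, then $H_\Phi$ grows by at most a factor $2$, and the assumptions remain valid. We assume that this has been done.

In Setting~B, add $(\lambda/q)\|B_1\|^2$ to the weighted expression minimized in \eqref{eq:variational}. This increases the form by at most $\lambda\|A\|^2$, and Lemma~\ref{lem:few} applies with $m\le1$.

Now consider Setting~A. Write $X_i=X_{i1}$ and $P_i=X_iX_i^\top\preceq I$. Let $\ell=\lceil c\log(N/(\lambda\delta))\rceil$ with a large constant $c$.

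\emph{Step 1: Equal weights.} Rounding the weights down to powers of $2$ divides the indices into $O(\ell)$ classes. For a class with rounded weight $w$, choose a matrix $D$ with known spectral decomposition such that
\[
 \sum_iP_i\prec D\preceq\sum_iP_i+\min\{1,\lambda/(nw)\}I .
\]
Here and below, $i$ runs through the class. Then $\tr D\le N$. Define the positive definite form
\begin{equation}\label{eq:h}
 h(A)^2:=\langle A^2,D\rangle-\sum_i\|X_i^\top AX_i\|^2
 =\tfrac12\sum_i\|[A,P_i]\|^2+\langle A^2,V\rangle,
\end{equation}
where $V:=D-\sum_iP_i^2\succ0$. By \eqref{eq:variational}, $H_\Phi(A)$ is within constant factors of
\begin{equation}\label{eq:classes}
 \langle A^2,\Phi-\Psi\rangle+\sum_{\text{classes}}w\,h(A)^2 .
\end{equation}
Fix a class, and write $h=h(A)$, $S=D^{1/2}$ and $R_i=AX_i-X_iX_i^\top AX_i$. Then
\begin{equation}\label{eq:basic}
 [A,P_i]=R_iX_i^\top-X_iR_i^\top,\qquad\sum_i\|R_i\|^2\le h^2,\qquad\|[A,S]\|^2\le2h^2 .
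\end{equation}
The identity is immediate, and the first inequality follows from Lemma~\ref{lem:expansion}. For the second, consider the operator $\mathcal K(Z)=\sum_iS^{-1/2}P_iS^{-1/2}ZS^{-1/2}P_iS^{-1/2}$ on symmetric matrices. It is self-adjoint and order preserving, and $\mathcal K(S)\preceq S$. So its powers are bounded, and its eigenvalues are at most $1$. With $Z=S^{1/2}AS^{1/2}$ this gives $\sum_i\|X_i^\top AX_i\|^2\le\tr(ASAS)$, that is, $h^2\ge\frac12\|[A,S]\|^2$.

\emph{Step 2: Splitting along the spectrum of $S$.} For $r\ge0$ let $g_r$ be the function which equals $1$ on $[0,2^r]$, vanishes on $[2^{r+1},\infty)$ and is linear in between. Let $g_r=0$ for $r<0$, and put $G_r=g_r(S)$. Then $G_{\bar r}=I$ for $\bar r:=\lceil\log_4N\rceil$. For all $x,y\ge0$,
\[
 |g_r(x)-g_r(y)|\,y\le4|x-y| .
\]
Indeed, for $y\le2^{r+2}$ use the Lipschitz constant $2^{-r}$. For larger $y$ the left side vanishes unless $x\le y/2$. Applying this entrywise in an eigenbasis of $S$ gives $\|[A,G_r]S\|\le4\|[A,S]\|\le6h$. For $0\le r\le\bar r$ define the contractions $\chi_r:=G_r-G_{r-1}$ and $\Gamma_r:=(G_r+G_{r-1})/2$. Since $\sum_iP_i\preceq S^2$,
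\begin{equation}\label{eq:cutoff}
 \sum_i\|[A,\chi_r]X_i\|^2\le(12h)^2,\qquad\sum_i\|[A,\Gamma_r]X_i\|^2\le(6h)^2 .
\end{equation}
Let $F_r(A):=\sum_i\|[A,\chi_rP_i\Gamma_r]\|^2$. The product rule
\begin{equation}\label{eq:leibniz}
 [A,\chi_rP_i\Gamma_r]=[A,\chi_r]X_iX_i^\top\Gamma_r
 +\chi_r(R_iX_i^\top-X_iR_i^\top)\Gamma_r+\chi_rX_iX_i^\top[A,\Gamma_r]
\end{equation}
shows that $F_r(A)\le(12h+2h+6h)^2=400h^2$. Conversely, telescoping $G_rP_iG_r$ gives $P_i=\sum_r(\chi_rP_i\Gamma_r+\Gamma_rP_i\chi_r)$. Hence by \eqref{eq:h},
\begin{equation}\label{eq:lower}
 h^2\le2(\bar r+1)\sum_rF_r(A)+\langle A^2,V\rangle .
\end{equation}

\emph{Step 3: Random merging.} Fix $r$. Let the $\theta_i$ be independent, equal to $\pm2^r$ with probability $4^{-r}/2$ each, and zero otherwise. Let $\Pi$ be the spectral projection of $S$ for $[0,2^{r+1}]$, and put
\[
 W:=\chi_r\Bigl(\sum_i\theta_iP_i\Bigr)\Gamma_r,\qquad
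 \zeta^2:=\Bigl\|\sum_i\theta_i^2\,\Pi P_i\Pi\Bigr\|_\op .
\]
Then $\Ex\|[A,W]\|^2=F_r(A)$. The matrix formed by writing the blocks $\theta_i\Pi X_i$ side by side has spectral norm $\zeta$. So $\|\sum_i\theta_iZ_iX_i^\top\Pi\|\le\zeta(\sum_i\|Z_i\|^2)^{1/2}$ for arbitrary matrices $Z_i$. Since $\chi_r=\Pi\chi_r$ and $\Gamma_r=\Pi\Gamma_r$, it follows from \eqref{eq:basic}, \eqref{eq:cutoff} and \eqref{eq:leibniz} that
\[
 \|[A,W]\|\le20\,\zeta\,h(A)\qquad\text{for all symmetric }A .
\]
The sum $4^{-r}\sum_i\theta_i^2\Pi P_i\Pi$ has independent summands between $0$ and $I$, and its mean is at most $4I$. By \eqref{eq:freedman}, with probability at least $1-2qe^{-\ell}$,
\begin{equation}\label{eq:zeta}
 \zeta^2\le4^r\bigl(4+2\sqrt{2\ell}+2\ell/3\bigr)\le2\ell\,4^r ,
\end{equation}
and always $\zeta^2\le4^{2r+1}$.

Put $\eta=(40(\bar r+1))^{-2}$ and draw $K_r=\lceil32\ell^24^r/\eta^2\rceil$ independent copies $W_t$ of $W$. Let $\hat F_r(A):=K_r^{-1}\sum_t\|[A,W_t]\|^2$. We apply Lemma~\ref{lem:sampling} to the form $\|[A,W]\|^2/400$, in the Euclidean structure given by $h^2$. For large $c$, the following holds for all classes and all $r$ with probability at least $1-\delta/3$: every copy satisfies \eqref{eq:zeta}, and $|\hat F_r(A)-F_r(A)|\le400\eta h^2$ for all $A$. With \eqref{eq:lower} we obtain
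\begin{equation}\label{eq:sketch}
 \hat F_r(A)\le401h^2,\qquad
 h^2\le4(\bar r+1)\Bigl(\sum_r\hat F_r(A)+\langle A^2,V\rangle\Bigr).
\end{equation}

\emph{Step 4: One auxiliary matrix for each $r$.} For large $r$ there are many matrices $W_t$, but their columns lie in a common small subspace. Let the $q_r$ columns of $E$ be the orthonormal eigenvectors of $S$ with eigenvalue above $2^{r-2}$. For $r\le1$ take all eigenvectors. Then $4^rq_r\le16N$. If $q_r=0$, then $\chi_r=0$, and we omit $r$. The matrix $f:=I-G_{r-2}$ satisfies $f=EE^\top f$ and $0\preceq\chi_r\preceq f$. For symmetric $B\in\R^{q_r\times q_r}$ write $\tilde B=EBE^\top$, and define
\[
 \mathcal G_r(A,B):=4^r\|Af-f\tilde B\|^2+\frac1{K_r}\sum_{t=1}^{K_r}\|\tilde BW_t-W_tA\|^2
 =\sum_{t=0}^{K_r}\|AY_t-Y_tB\|^2,
\]
where $Y_0=2^rfE$ and $Y_t=K_r^{-1/2}W_t^\top E$. These matrices have $(K_r+1)q_r=\Ot(N)$ columns in total.

For $B=E^\top AE$ we have $Af-f\tilde B=[A,f]EE^\top$ and $\tilde BW_t-W_tA=EE^\top[A,W_t]$. Since $\|[A,f]\|\le2^{2-r}\|[A,S]\|$,
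\begin{equation}\label{eq:up}
 \mathcal G_r(A,E^\top AE)\le32h^2+\hat F_r(A)\le433h^2 .
\end{equation}
For arbitrary $B$, put $Z=Af-f\tilde B$. Then $Z+Z^\top=(A-\tilde B)f+f(A-\tilde B)$. Comparing entries in an eigenbasis of $S$ gives $\|(A-\tilde B)\chi_r\|\le\|Z+Z^\top\|\le2\|Z\|$. By \eqref{eq:zeta}, $\|\sum_i\theta_i\Pi P_i\Pi\|_\op\le2^{-r}\zeta^2\le2^{r+1}\ell$. Hence $\|(A-\tilde B)W_t\|\le4\ell\,2^r\|Z\|$. Writing $[A,W_t]=(A-\tilde B)W_t+(\tilde BW_t-W_tA)$, we conclude that
\begin{equation}\label{eq:down}
 \hat F_r(A)\le32\ell^2\,\mathcal G_r(A,B).
\end{equation}

\emph{Step 5: Conclusion.} Let $m=O(\ell^2)$ be the number of pairs consisting of a class and an index $r$. Define
\[
 \mathcal E(A):=\langle A^2,\Phi-\Psi\rangle+\sum_{\text{classes}}\Bigl(w\langle A^2,V\rangle
 +\sum_r\min_B\bigl(w\,\mathcal G_r(A,B)+\tfrac\lambda m\|B\|^2\bigr)\Bigr).
\]
By \eqref{eq:sketch}, \eqref{eq:up} and \eqref{eq:down}, the ratio of $\mathcal E(A)$ to \eqref{eq:classes} lies between constant multiples of $\ell^{-3}$ and $\ell$. This form is of the required type.

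It remains to bound the cost of computing the $Y_t$. For each $r$, all products $\Gamma_rX_i$ and $E^\top\chi_rX_i$ take $O(Nq^{\omega-1})$ operations. Then $Y_t$ is the product of a $q\times n_t$ and an $n_t\times q_r$ matrix, where $n_t$ is the number of columns of those $X_i$ with $\theta_i\ne0$ in copy $t$. Using square blocks of order $q_r$, this takes $O((n_t+q_r)q^{\omega-1})$ operations. By Chernoff's bound, with probability at least $1-\delta/3$, no index is selected more than $2K_r4^{-r}=\Ot(1)$ times for any $r$. Then $\sum_t(n_t+q_r)=\Ot(N)$. The nonzero $\theta_i$ are located by drawing geometric waiting times, at a logarithmic cost each.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:rho}]
Replace $x_i$ by $B^{-1}x_i$, and put $s_i=\|x_i\|^2$ and $\Psi_\rho=\sum_i\pi_i\rho'(s_i)x_ix_i^\top$. Then $\tr\Psi_\rho\le1/\lambda$, and as in \cite{DNS},
\[
 H(A)=\langle A^2,\Psi_\rho\rangle+\sum_i\pi_i\rho''(s_i)(x_i^\top Ax_i)^2 .
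\]
For the indices with $a_i:=-\rho''(s_i)/\rho'(s_i)>0$ let $X_i=\sqrt{a_i}\,x_i$ and $w_i=\pi_i\rho'(s_i)/a_i$. Then $X_i^\top X_i\le1$, because $s\rho'(s)$ is nondecreasing, and $\Psi\preceq\Psi_\rho$. For $\Phi=\Psi_\rho+\lambda I$ we get $H\preceq H_\Phi=H+\lambda I\preceq2H$ on the domain of $H$. In Tyler's case this domain is invariant, since the unrestricted Hessian annihilates $I$. Apply Theorem~\ref{thm:newton} with $\lambda/2$, and then (R1)--(R3).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:continuation}]
Write $\Lambda_r=2^r\Lambda$. We show that the algorithm maintains
\begin{equation}\label{eq:invariant}
 (1-\eps)\Lambda_r\preceq\hat\Lambda:=M^{-1}-\cS M\preceq(1+\eps)\Lambda_r .
\end{equation}
This holds initially, because $\cS(\Lambda_r^{-1})\preceq2^{-r}\lambda^{-2}I\preceq4^{-r}\lambda^{-3}\Lambda_r$. For any $\Lambda'\succeq\lambda I$ we have $\bM(\Lambda')\preceq\lambda^{-1}I$, and therefore
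\begin{equation}\label{eq:relative}
 \bM(\Lambda')^{-1}\preceq2\lambda^{-3}\Lambda' .
\end{equation}
This relation is not affected by standardization.

Suppose that \eqref{eq:invariant} holds with $r\ge1$. Then $M=\bM(\hat\Lambda)$ and $\hat\Lambda/3\preceq\Lambda_{r-1}\preceq\hat\Lambda$, so \eqref{eq:relative} applies to both $\hat\Lambda$ and $\Lambda_{r-1}$. Standardize at $M$. Then $E=\hat\Lambda-\Lambda_{r-1}$ satisfies the condition of Lemma~\ref{lem:dyson}(c), and $\cS I=I-\hat\Lambda\preceq(1-\lambda^3/2)I$. Hence Theorem~\ref{thm:newton} applies to \eqref{eq:schur}, with $\lambda^3/2$ in place of $\lambda$. Since $\cS$ preserves the order, it also follows that $A+\cS A=R$ implies $\|A\|_\op\le2\lambda^{-3}\|R\|_\op$ for symmetric $A$.

Let $e_j$ be the error of the computed $A_j$ in spectral norm. We have $\|A_j\|_\op\le2$ and $\|N_j\|_\op\le3$. As long as $e_1,\ldots,e_{j-1}\le1$, the right hand side of the $j$-th system has an error of at most $6\sum_{i<j}e_i$. So $e_j\le\xi+12\lambda^{-3}\sum_{i<j}e_i$, and by induction
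\[
 \sum_{j\le J}e_j\le\xi(1+12\lambda^{-3})^J=(2/3)^J .
\]
The omitted terms of the series contribute at most $4(2/3)^J$. By Lemma~\ref{lem:dyson}(b), $M':=\bM(\Lambda_{r-1})\succeq I/3$. Thus the new matrix $M^+$ lies between $(1-\gamma)M'$ and $(1+\gamma)M'$, where $\gamma=15(2/3)^J\le\eps\lambda^3/6$. Since $\cS M'\preceq M'^{-1}$, the difference between $(M^+)^{-1}-\cS M^+$ and $\Lambda_{r-1}$ lies between $\pm3\gamma M'^{-1}$. By \eqref{eq:relative}, $3\gamma M'^{-1}\preceq\eps\Lambda_{r-1}$. This proves \eqref{eq:invariant} for $r-1$.

The number of stages, $J$ and $\log(1/\xi)$ are polylogarithmic in $1/(\lambda\eps)$, and the right hand sides in \eqref{eq:schur} have Frobenius norm $O(J\sqrt q)$. Theorem~\ref{thm:newton} and a union bound over the stages complete the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
We start in the coordinates in which $M_{\Sigma_0}=I$. There $C_i+T_i(I)=I$ and $\tr\Psi\le\Theta$, so $C+\cS I\preceq\Theta I$. Let $F=F_{C'}$, and let $M_*=\bM(C')$ be its minimizer. Then $M_*\preceq\beta^{-1}I$, and consequently $M_*^{-1}=C'+\cS M_*\preceq(2\Theta/\beta)I$. Hence
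\[
 d(I,M_*)\le R-1,\qquad F(I)-F(M_*)\le2\Theta+\tau(\log M_*)\le2\Theta R .
\]

For positive definite $\hat M$ let $\mathrm{Prox}(\hat M)$ be the minimizer of
\[
 (1-\alpha)F(M)+\alpha\,\mathcal D(M,\hat M),\qquad
 \mathcal D(M,\hat M):=\tau(\hat M^{-1}M)-\tau(\log M)+\tau(\log\hat M)-\Theta .
\]
Here $\mathcal D\ge0$ is the weighted sum of $x-1-\log x$ over the eigenvalues $x$ of $\hat M^{-1}M$. The map $(1-\alpha)\cS$ belongs to the data $\sqrt{1-\alpha}\,X_{ij}$. By Lemma~\ref{lem:dyson}(a), $M^+=\mathrm{Prox}(\hat M)$ is characterized by
\begin{equation}\label{eq:prox}
 (M^+)^{-1}=(1-\alpha)(C'+\cS M^+)+\alpha\hat M^{-1}.
\end{equation}
So $\mathrm{Prox}(M_*)=M_*$. Inversion preserves $d$, and adding a common positive semidefinite matrix does not increase it. Hence Lemma~\ref{lem:dyson}(b) gives
\begin{equation}\label{eq:nonexp}
 d(\mathrm{Prox}(\hat M),M_*)\le d(\hat M,M_*).
\end{equation}

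\emph{Each round is an exact proximal step from a nearby point.} Suppose that the current $M$ satisfies $(1-\alpha)(C'+\cS M)\preceq2\Theta M^{-1}$, as it does initially. After standardization at $M$ we have $\alpha I\preceq\Lambda\preceq3\Theta I$ and $(1-\alpha)\cS I\preceq\alpha^{-1}I$. By Lemma~\ref{lem:continuation}, the output $M^+$ satisfies
\[
 (M^+)^{-1}-(1-\alpha)\cS M^+=\Lambda+\alpha Z\qquad\text{with}\quad\|Z\|_\op\le1/(2t_*).
\]
This is \eqref{eq:prox} with $\hat M=(I+Z)^{-1}$, and $d(\hat M,M)\le1/t_*$. In particular $(1-\alpha)(C'+\cS M^+)\preceq(M^+)^{-1}$, so the argument can be repeated. By \eqref{eq:nonexp}, all iterates satisfy $d(M,M_*)\le R$.

\emph{Progress.} Write $M=BB^\top$ and $M_*=B\exp(A)B^\top$, where $B$ is block-diagonal and $A$ is diagonal with $\|A\|_\op\le R$. The function $t\mapsto F(B\exp(tA)B^\top)$ is an affine function plus a nonnegative combination of exponentials, so it is convex. For $M':=B\exp(A/R)B^\top$ this gives
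\[
 F(M')-F(M_*)\le(1-1/R)\bigl(F(M)-F(M_*)\bigr).
\]
Moreover $d(M',\hat M)\le2$, so $\mathcal D(M',\hat M)\le(e^2-3)\Theta\le5\Theta$. The minimizing property of $M^+$ yields $F(M^+)\le F(M')+10\alpha\Theta$. After $t_*$ rounds, therefore,
\[
 F(M)-F(M_*)\le2\Theta R\,e^{-t_*/R}+10\alpha\Theta R\le\eps/2 .
\]

Now return to the initial coordinates, and let $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Then $M_\Sigma\preceq\kappa I$, so $\beta\tau(M_\Sigma)\le\eps/2$. By \eqref{eq:profile},
\[
 L(\widehat\Sigma)+\Theta-q\le F(M)\le F(M_\Sigma)+\eps/2\le L(\Sigma)+\Theta-q+\eps .
\]
There are $t_*=\Ot(\log\kappa)$ rounds, and we run each with failure probability $\delta/t_*$. The reciprocals of all parameters passed to Lemma~\ref{lem:continuation} are polynomial in $\Theta\log(\kappa)/(\eps\delta)$. So each round costs $\Ot(Nq^{\omega-1})$ operations.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:gradient}]
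The first claim is clear. Standardize at $M_{\widehat\Sigma}$, and let $\phi_1,\ldots,\phi_q$ be the eigenvalues of $\Psi$. Then
\[
 F_C(\diag(M_0,I,\ldots,I))-F_C(I)=\langle M_0-I,\Psi\rangle-\log\det M_0 .
\]
The infimum over $M_0$ is $-\sum_j(\phi_j-1-\log\phi_j)$. By \eqref{eq:profile} it is at least $-2\eps\ge-1/5$, which forces $0<\phi_j\le2$ for all $j$. On this interval $\phi-1-\log\phi\ge(\phi-1)^2/4$. Hence $\|I-\Psi\|^2\le8\eps$.
\end{proof}

\end{document}
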